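# ACK Timeouts versus Makespan for Backoff Algorithms

Claude

*Autonomous unpublished manuscript*

### Tight Bounds under Batched Arrivals

**Abstract.** On a batch of $n$ packets, binary exponential backoff (BEB) needs $\Theta(n\log n)$ slots, while sawtooth backoff needs only $O(n)$. Yet Anderton, Chakraborty, and Young found that BEB finishes first in WiFi simulations. In those simulations its rivals cause many more ACK timeouts, that is, failed transmissions.

We determine how many timeouts a given makespan requires, for algorithms that do not know $n$ and whose only feedback is acknowledgements. Allow $\lg n\cdot\lg\lg n/g$ timeouts per packet, where $g=g(n)\ge1$ is nondecreasing and $g(n^2)\le g(n)+O(1)$. Then the best makespan is $\Theta(n2^g)$ for windowed algorithms and $\Theta(n2^g/g)$ for arbitrary ones. The upper bounds hold with high probability, and the lower bounds hold with high probability for infinitely many $n$.

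In this sense, BEB has optimal makespan among windowed algorithms with its number of timeouts. A new, non-windowed algorithm improves on it by a $\Theta(\log\log n)$ factor, and no larger gain is possible. Linear makespan requires $\Omega(\log n\log\log n)$ timeouts per packet, which truncated sawtooth backoff attains.

## 1 Introduction

***Binary exponential backoff (BEB)*** is the rule by which WiFi stations decide when to try again after a failed transmission. It has a well-known weakness. When a ***batch*** of $n$ packets starts simultaneously, its ***makespan***, the number of slots until every packet succeeds, is $\Theta(n\log n)$ [3]. Log-Backoff (LB) and LogLog-Backoff (LLB) do better [3]. Sawtooth-Backoff (STB) [9, 10] and its truncated version (TSTB) [4] achieve $O(n)$.

Anderton, Chakraborty, and Young [1] simulated these algorithms inside IEEE 802.11g, and none of them beat BEB. Their first clue was the number of ***ACK timeouts*** per station, which counts the transmissions that go unacknowledged. BEB had the fewest. Varying the truncation in TSTB, which interpolates between BEB and STB, gave no improvement over BEB's execution time.

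This leaves a basic question: *can any algorithm improve on the makespan of BEB without making packets fail more often?* More generally, what makespan can be bought with a given number of timeouts? We answer both questions.

### 1.1 The Theoretical Model

Time consists of slots $1,2,\dots$, which are the contention-window slots of [1]. All $n$ packets are present in slot 1. A packet that transmits alone succeeds and leaves. If two or more transmit, the slot is a ***collision***, and each sender incurs one timeout.

A ***schedule*** is a set of slots. An ***acknowledgement-based algorithm*** is a probability distribution $\mu$ on schedules that does not depend on $n$. Each packet independently draws a schedule from $\mu$ and transmits in its slots until it succeeds.

This covers every rule in which identical packets use private randomness and learn only the outcomes of their own transmissions. An unfinished packet has seen nothing but failures, so it may as well make its choices in advance. The transmissions of one packet may be correlated in any way.

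An algorithm is ***windowed*** if it fixes a partition of the slots into finite intervals, called ***windows***, and each packet picks one slot per window, independently and uniformly. The window sizes need not be monotone. All five algorithms above are windowed.

For an algorithm $A$, we use the following measures.

- $\mathcal W_A$ is the makespan.
- $\mathcal C_A$ is the number of collision slots.
- $\mathcal T_A=\mathcal W_A+D\cdot\mathcal C_A$ is the execution time of [1], where a collision costs $D$ slots.
- $\mathcal F_A$ is the total number of timeouts divided by $n$.

We write $\lg$ for $\log_2$. ***With high probability (w.h.p.)*** means with probability $1-O(n^{-c})$ for a tunable constant $c>1$.

### 1.2 Our Main Results

**Theorem 1.** *Let $g(n)\ge1$ be nondecreasing, with $g(n^2)\le g(n)+a$ for a constant $a$ and all $n\ge2$. Define the budget*
$$\beta(n)=\frac{\lg n\cdot\lg\lg n}{g(n)}.$$

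*(a) Let $A$ be acknowledgement-based and let $b$ be a constant. Suppose that, for all large $n$, we have $\mathcal F_A\le(1+b/g(n))\,\beta(n)$ with probability at least $1/2$. Then for infinitely many $n$, w.h.p.*
$$\mathcal W_A=\Omega\big(n\,2^{g(n)}/g(n)\big).$$
*If $A$ is windowed, the bound improves to $\Omega(n\,2^{g(n)})$.*

*(b) There is an acknowledgement-based algorithm under which, w.h.p., every packet has at most $\beta(n)$ timeouts, the makespan is $O(n\,2^{g(n)}/g(n))$, and there are $O(n/g(n))$ collisions. There is a windowed algorithm with the same bound on timeouts and w.h.p. makespan $O(n\,2^{g(n)})$.*

The lower bound constrains only the average packet, while the upper bound holds for every packet. Table 1 places the theorem beside the algorithms of [1].

| Algorithm | Timeouts per packet | Makespan | Consequence of our bounds |
|---|---|---|---|
| BEB | $\lg n\pm O(\log\log n)$ | $\Theta(n\log n)$ | Best windowed makespan for this budget |
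| LB | $\Theta(\log^2n)$ | $\Theta\big(\frac{n\log n}{\log\log n}\big)$ | |
| LLB | $\Theta(\log n\log\log n)$ | $\Theta\big(\frac{n\log\log n}{\log\log\log n}\big)$ | |
| STB | $\Theta(\log^2n)$ | $\Theta(n)$ | |
| TSTB | $\Theta(\log n\log\log n)$ | $\Theta(n)$ | Fewest timeouts for linear makespan |
| SSTB (Section 3) | at most $\lg n$ | $O\big(\frac{n\log n}{\log\log n}\big)$ | Best makespan for this budget |

**Table 1.** Optimality is up to constant factors, among acknowledgement-based algorithms. The timeouts of the first five algorithms follow by counting their windows.

Theorem 1 covers makespans up to $n\cdot\mathrm{polylog}(n)$. Theorems 2 and 3 give matching bounds for polynomially larger makespans as well, when an upper limit on the batch size is fixed.

## 2 Lower Bounding ACK Timeouts

We first identify a condition, called sparsity, under which a schedule is no more persistent than exponential backoff as it approaches a deadline. If a random schedule has a noticeable chance of being sparse, then some packet misses that deadline (Lemma 3). Conversely, a schedule with few transmissions must be sparse at many deadlines (Lemma 4). Theorem 2 combines these two facts.

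We use the following Chernoff bounds [12, Chapter 4]. The conditional versions follow by coupling with independent trials.

**Fact 1.** *Let $X$ count the successes in $s$ trials, each of which succeeds with probability at least $p$ given the past. Then $\Pr(X\le sp/2)\le e^{-sp/8}$.*

**Fact 2.** *If instead each trial succeeds with probability at most $p$ given the past, then $\Pr(X\ge2sp)\le e^{-sp/3}$, and $\Pr(X\ge y)\le2^{-y}$ for all $y\ge6sp$.*

### 2.1 Blocked Slots

We will expose the schedules of the packets one at a time. Call a set $B$ of slots ***blocked*** if, whatever the unexposed schedules are, some exposed packet transmits in each slot of $B$.

Suppose $B$ is blocked and we expose a new packet with schedule $S$. This packet cannot succeed in any slot of $B$. Hence:

$$\text{If } t\in S \text{ and } S\cap[1,t)\subseteq B, \text{ then } B\cup\{t\} \text{ is now blocked.}\tag{1}$$

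Our first lemma blocks the early transmissions of most schedules.

**Lemma 1.** *Let $t$ and $1/q$ be positive integers. After exposing $4t/q$ packets, with probability at least $1-e^{-t/4}$ we obtain a blocked set $B$ with*
$$\mu\{S: S\cap[1,t]\not\subseteq B\}\le q/2.$$

*Proof.* Start with $B=\emptyset$. For each exposed schedule $S$, add to $B$ the earliest slot of $(S\cap[1,t])\setminus B$, if there is one. By (1), $B$ remains blocked.

Let $\varphi$ be the current value of $\mu\{S:S\cap[1,t]\not\subseteq B\}$. It never increases, and it equals the probability that the next packet enlarges $B$. Call an exposure a success if it enlarges $B$, or if $\varphi\le q/2$ already holds. Each exposure succeeds with conditional probability at least $q/2$.

By Fact 1, there are more than $t$ successes except with probability $e^{-t/4}$. Since $B$ can grow at most $t$ times, $\varphi$ must then have reached $q/2$ or less. ∎

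The next lemma blocks one further transmission. It assumes nothing about the distribution of that transmission except an upper bound on its time. The value $0$ stands for no transmission.

**Lemma 2.** *Condition on the exposed schedules. Let $B$ be blocked, and let $\mathcal G$ be a set of schedules with $\mu(\mathcal G)\ge x>0$. Let $\tau:\mathcal G\to\{0,\dots,w-1\}$ be such that, whenever $\tau(S)\ne0$,*
$$\tau(S)\in S\quad\text{and}\quad S\cap[1,\tau(S))\subseteq B.$$
*Expose $s$ further packets, where $sx\le w$. With probability at least $1-e^{-sx/32}$, we obtain a blocked set $B'\supseteq B$ with*
$$\mu\{S\in\mathcal G:\tau(S)\in B'\cup\{0\}\}\ge\frac{sx^2}{16w}.$$

*Proof.* For each newly exposed schedule $S\in\mathcal G$ with $\tau(S)\neq0$, add $\tau(S)$ to $B$. The resulting set $B'$ is blocked by (1).

For the analysis, attach an independent uniform real number to each schedule, so that the probability space has no atoms. Cut each of the $w$ sets $\tau^{-1}(t)$ into ***cells*** of probability exactly $\alpha=x/(2w)$, leaving a remainder of probability less than $\alpha$. This yields at least $x/\alpha-w=w$ cells, and we keep exactly $w$ of them.

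While fewer than $w/2$ cells have been hit, the next packet hits a new cell with probability at least $w\alpha/2=x/4$. Declare all later trials successful and apply Fact 1. Except with probability $e^{-sx/32}$, at least $\min\{w/2,\,sx/8\}=sx/8$ cells are hit.

The function $\tau$ is constant on each cell. So every schedule in a hit cell has $\tau(S)\in B'\cup\{0\}$. These cells have total probability at least $\alpha sx/8=sx^2/(16w)$. ∎

### 2.2 Sparse Schedules Leave a Straggler

Let $N_S(i)=|S\cap[1,2^i]|$. We say that $S$ is ***$\rho$-sparse at $k$*** if
$$N_S(k)-N_S(i)\le\rho(k-i)+1\qquad\text{for all integers }0\le i\le k.$$
Looking back from the deadline $2^k$, such a schedule averages at most about $\rho$ transmissions per doubling of time.

**Lemma 3.** *Let $u,L$ be positive integers, let $q\in\{1,\frac12,\frac14,\dots\}$, and let $\rho>0$ satisfy*
$$40\,\lceil1/\rho\rceil\,2^{\rho L}\le u.\tag{2}$$
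*Suppose that a random schedule is $\rho$-sparse at $k=u+L$ with probability at least $q$. Then, on a batch of $n=2^{u+3}/q$ packets,*
$$\Pr(\mathcal W_A\le2^k)\le u\exp(-2^{u/2-5}).$$

*Proof.* Put $J=\lfloor\rho L\rfloor+1$ and $\eta=\lceil1/\rho\rceil$. Condition (2) implies $J+2\le u$.

**Aligning the schedules.** A sparse schedule $S$ has at most $J$ slots in $(2^u,2^k]$. List them in increasing order, and pad the *front* of the list with zeros to obtain $\tau_1(S),\dots,\tau_J(S)$. We claim that
$$\tau_j(S)<w_j:=2^{u+j\eta+1}.\tag{3}$$

Suppose $\tau_j(S)\neq0$, and let $2^i<\tau_j(S)\le2^{i+1}$. The slots $\tau_j(S),\dots,\tau_J(S)$ all lie in $(2^i,2^k]$, so sparsity gives $J-j\le\rho(k-i)$. Since $J>\rho L$, it follows that $i-u<j/\rho\le j\eta$. Thus $i+1\le u+j\eta$, which proves (3).

**Blocking one position at a time.** Let $y=2^u/q$, so that $n=8y$. Reserve disjoint groups of packets: an initial group of size $4y$, a group of size $s_j=y/2^j$ for each $j=1,\dots,J$, and a final group of size $y$. Define
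$$e_0=1,\qquad e_j=2e_{j-1}+j(\eta+1)+5,\qquad x_j=q\,2^{-e_j}.$$
Unrolling the recurrence gives
$$\frac{e_j}{2^j}\le1+\sum_{i\ge1}\frac{i(\eta+1)+5}{2^i}=2\eta+8\le10\eta .$$
By (2), we have $e_j\le20\eta\,2^{\rho L}\le u/2$ for all $j\le J$.

Apply Lemma 1 to the initial group with $t=2^u$, obtaining $B_0$. Let $\mathcal G_0$ consist of the sparse schedules with $S\cap[1,2^u]\subseteq B_0$. Except with probability $\exp(-2^{u-2})$, we have $\mu(\mathcal G_0)\ge q/2=x_0$.

For $j=1,\dots,J$, we apply Lemma 2 to $B_{j-1}$, $\mathcal G_{j-1}$, and $\tau_j$, using group $j$, with $w=w_j$ and $x=x_{j-1}$. Call the resulting set $B_j$, and put
$$\mathcal G_j=\{S\in\mathcal G_{j-1}:\tau_j(S)\in B_j\cup\{0\}\}.$$

The hypotheses of Lemma 2 hold by induction. If $S\in\mathcal G_{j-1}$, then each slot of $S$ before $\tau_j(S)$ is either at most $2^u$ or equal to some $\tau_i(S)$ with $i<j$. Such a slot lies in $B_{j-1}$. Moreover, $s_jx_{j-1}=2^{u-j-e_{j-1}}$ lies between $2^{u/2}$ and $w_j$, because $j+e_{j-1}\le e_j\le u/2$. Therefore, except with probability $\exp(-2^{u/2-5})$,
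$$\mu(\mathcal G_j)\ge\frac{s_jx_{j-1}^2}{16w_j}=x_j .$$

**Finding the straggler.** The final group contains a packet whose schedule is in $\mathcal G_J$, except with probability $e^{-yx_J}\le\exp(-2^{u/2})$. Every slot of that schedule up to $2^k$ is blocked by the earlier groups, so the packet is unfinished at the end of slot $2^k$. A union bound over the $J+2$ groups completes the proof. ∎

### 2.3 Few Transmissions Imply Many Sparse Deadlines

The following is a discrete form of the rising-sun lemma [13].

**Lemma 4.** *Let $0\le\rho_1\le\dots\le\rho_K$, and let $N$ be a nonnegative, nondecreasing function on $\{0,\dots,K\}$. Call $k\in\{1,\dots,K\}$ a **record** if $N(k)-N(i)\le\rho_k(k-i)$ for all $0\le i\le k$. Then*
$$N(K)\ge\sum_{k\text{ not a record}}\rho_k .$$

*Proof.* Let $Z(k)=\rho_1+\dots+\rho_k-N(k)$. At step $k$, the running maximum of $Z$ rises by at most $\rho_k$. If it rises at all, then $Z(k)>Z(i)$ for every $i<k$, and so
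$$N(k)-N(i)<\rho_{i+1}+\dots+\rho_k\le\rho_k(k-i).$$
Thus it rises only at records. Since $Z(0)\le0$, we get $Z(K)\le\sum_{k\text{ a record}}\rho_k$, which rearranges to the claim. ∎

### 2.4 The General Lower Bound

We now consider batches of up to $M$ packets and a target makespan of $Rn$. Assume $R_0\le R\le M^{\varepsilon}$, where $R_0$ is a large absolute constant and $\varepsilon>0$ is a small one. Define
$$U=\lg M,\qquad\lambda=\lg\frac{U}{\lg R},\qquad h=1+\frac{\lg R}{\lambda},\qquad m=\lg\frac Uh,\tag{4}$$
and
$$\ell=\begin{cases}\lg R&\text{for windowed algorithms,}\\ \lg R+\lg\lg R&\text{for general algorithms.}\end{cases}$$

By the choice of $R_0$ and $\varepsilon$, each of $\lg R$, $\lambda$, and $U$ exceeds any absolute constant that we need. Since $(\lg R)/\lambda\le h\le\lg R$, we have $\lambda\le m\le2\lambda$. When $R$ is at most polylogarithmic in $M$, we have $h=O(1)$ and $m=\lg\lg M-O(1)$.

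**Theorem 2.** *Let $A$ be acknowledgement-based and let $R_0\le R\le M^\varepsilon$. At least one of the following holds.*

*(i) For some batch size $n$ with $M^{1/\lg\lg M}\le n\le M$, we have $\mathcal W_A>Rn$ with probability at least $1-\exp(-n^{1/4})$.*

*(ii) On a batch of $M$ packets, with probability at least $1-\exp(-M^{1/4})$,*
$$\mathcal F_A\ge\frac{m-17}{\ell+17}\,\lg M .$$

*Proof.* Assume that (i) fails. In the windowed case, let $q=1$. In the general case, let $q$ be the largest power of $1/2$ that is at most $1/\lg R$. Put
$$L=\lceil\lg(R/q)\rceil+3,\qquad K=\lfloor U\rfloor-L .$$
Then $L\le\ell+5\le2\lg R$. For $1\le k\le K$, write $u=k-L$ and set
$$\rho_k=\begin{cases}\dfrac1L\lg\dfrac{u}{160h}&\text{if }u\ge U/\lambda,\\[2mm]0&\text{otherwise.}\end{cases}$$

**Sparse schedules are rare.** Fix $k$ with $u\ge U/\lambda$. Then $\rho_kL\ge m-\lg(160\lambda)\ge\lambda/2$. In particular, the sequence $(\rho_k)$ is nonnegative and nondecreasing. Also $\lceil1/\rho_k\rceil\le1+2L/\lambda\le4h$, so (2) holds with $\rho=\rho_k$.

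The batch size $n=2^{u+3}/q$ satisfies $Rn\le2^k\le M$. It also satisfies $n\ge M^{1/\lg\lg M}$, because $u\ge U/\lg U$. As $n\le2^{u+4}U$ and $U$ is large, the error bound in Lemma 3 is at most $\exp(-n^{1/4})$. Since (i) fails, Lemma 3 gives
$$\mu\{S: S\text{ is }\rho_k\text{-sparse at }k\}<q\qquad\text{whenever }\rho_k>0.\tag{5}$$

**Summing over deadlines.** Let $\sigma=\rho_1+\dots+\rho_K$. The number of nonzero terms is at least $U-2L-1-U/\lambda\ge U(1-2/\lambda)$. Each of them equals $\big(m-\lg(160U/u)\big)/L$. Using $\sum_{1\le u\le U}\lg(U/u)\le U\lg e$ and $m\le2\lambda$, we obtain
$$\sigma\ge\frac UL\Big(m-4-\lg(160e)\Big)\ge\frac{U(m-13)}{L}.\tag{6}$$

**General algorithms.** Let $Y(S)$ be the sum of $\rho_k$ over those $k$ at which $S$ is not $\rho_k$-sparse. Such a $k$ is not a record of $N_S$, so Lemma 4 gives $N_S(K)\ge Y(S)$. We have $0\le Y\le\sigma$, and (5) gives $E[Y]\ge(1-q)\sigma$.

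Consider a batch of $M$ packets. By Hoeffding's inequality, their values of $Y$ sum to at least $(1-2q)M\sigma$, except with probability $e^{-2q^2M}\le\exp(-M^{1/4})$. At most $2^K\le qM$ packets succeed in the first $2^K$ slots. Every other packet incurs $N_S(K)\ge Y(S)$ timeouts in those slots. Hence $\mathcal F_A\ge(1-3q)\sigma$.

**Windowed algorithms.** Let $N(k)$ be the number of windows that begin in $[1,2^k]$. Every possible schedule satisfies $N(k)-1\le N_S(k)\le N(k)$. So if $k$ is a record of $N$, then every possible schedule is $\rho_k$-sparse at $k$. By (5), this cannot happen when $\rho_k>0$.

Lemma 4 now gives $N(K)\ge\sigma$. At most $2^K\le M/R$ packets succeed in the first $2^K$ slots, so $\mathcal F_A\ge(1-1/R)(\sigma-1)$.

In both cases, (6) and $L\le U$ yield
$$\mathcal F_A\ge\Big(1-\frac3{\lg R}\Big)\frac{U(m-14)}{\ell+5}\ge\frac{U(m-17)}{\ell+17},$$
where the last step uses $\ell+5\le2\lg R$. ∎

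## 3 A New Backoff Algorithm

The proof of Theorem 2 shows where a non-windowed algorithm might gain. Under a windowed algorithm, all packets are sparse at essentially the same deadlines. In general, different packets can be sparse at different deadlines. We exploit this by letting packets take turns using the runs of TSTB.

> **Staggered Sawtooth-Backoff (SSTB)**
>
> *Parameters:* reals $1\le g_1\le g_2\le\cdots$, a real $h\ge1$, and an integer constant $d$. Let $H(k)=\sum_{i=1}^k1/g_i$.
>
> Time is divided into ***runs*** $k=1,2,\dots$. Run $k$ has
> $$r_k=\min\{k,\ \lceil\lg(1+k/h)\rceil+d\}$$
> windows, of sizes $2^k,2^{k-1},2^{k-2},\dots$.
>
> Each packet draws $\theta\in[0,1)$ uniformly, once. Until it succeeds, it acts as follows in run $k$:
>
> - If $\lfloor H(k)+\theta\rfloor>\lfloor H(k-1)+\theta\rfloor$, it ***joins*** the run and transmits in a uniformly random slot of each window.
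> - Otherwise, it stays silent throughout the run.

A packet is assigned to run $k$ with probability $1/g_k$, and its runs are regularly spaced. In the ***windowed variant***, every packet uses $\theta=0$, and the runs that are never joined are deleted. In both versions, the first $k$ runs occupy fewer than $2^{k+2}$ slots.

### 3.1 Analyzing a Single Run

The next lemma is the usual sawtooth calculation (compare [4, 15]), with the initial load kept as a parameter.

**Lemma 5.** *For every $c\ge1$ there is a constant $d$ such that the following holds for all $h\ge1$, and for all $k$ above a threshold that depends only on $c$. Suppose at most $2^{k-z-5}$ packets join run $k$, where $z\ge h$. Then, except with probability $2^{-ck}$, they all succeed in this run, and the run has at most $2^{k-2z}+2k^3$ collisions.*

*Proof.* Consider at most $x$ packets in a window of size $w$, and place them one at a time. Each lands in an occupied slot with probability at most $x/w$. The number of packets that fail is at most twice the number that land in an occupied slot. By Fact 2, at most $\max\{12x^2/w,\,2k^2\}$ packets fail, except with probability $2^{-k^2}$.

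Let $w_j=2^{k-j}$ and $x_j=w_j\,2^{-5-z2^j}$. Then $12x_j^2/w_j\le x_{j+1}$. The number of unfinished participants never increases. So, by induction, at most $\max\{x_j,2k^2\}$ of them remain after $j$ windows, for every $j\le r_k$, except with probability $k2^{-k^2}$.

A window has no more collisions than failing packets. The run therefore has at most $\sum_{j\ge1}x_j+2k^3\le2^{k-2z}+2k^3$ collisions.

For $j=\lceil\lg(1+k/h)\rceil$ we have $x_j<1$, so at most $2k^2$ packets enter the last $d$ windows. Each of these windows has size at least $2^{k-d}/(4k)$. It contains a collision with conditional probability at most $8k^52^{d-k}\le2^{-k/2}$. A packet can remain only if all $d$ windows contain a collision. Taking $d=\lceil2c\rceil+1$ proves the lemma. ∎

### 3.2 Upper Bounding Makespan and Timeouts

**Lemma 6.** *Consider a batch of $n$ packets. Let $k_0$ and $\gamma$ be positive integers, and put $K=k_0+\gamma$. Let $p=1/g_{k_0}$ for SSTB, and $p=1$ for its windowed variant. Suppose that*
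$$2^{k_0}\ge2^{h+6}pn\qquad\text{and}\qquad g_K\le\gamma\le\sqrt n .$$
*Then w.h.p. the makespan is less than $2^{K+2}$, there are at most $2^{k_0+2}+2K^4$ collisions, and every packet has at most $(H(K)+1)\,r_K$ timeouts.*

*Proof.* We have $H(K)-H(k_0)\ge\gamma/g_K\ge1$. So every packet is assigned to at least one of the runs $k_0,\dots,K$.

Since $pn\ge\sqrt n$, Fact 2 shows that at most $2pn\le2^{k_0-h-5}$ packets are assigned to each of these runs, except with probability $(\gamma+1)e^{-\sqrt n/3}$. Apply Lemma 5 to each such run $k$, with $z=h+k-k_0$. The errors sum to $O(2^{-ck_0})=O(n^{-c/2})$, where $c$ is tunable. Thus, w.h.p., all packets succeed by the end of run $K$.

The runs before $k_0$ occupy fewer than $2^{k_0+1}$ slots. The remaining runs have at most $\sum_{k=k_0}^{K}(2^{2k_0-k}+2k^3)\le2^{k_0+1}+2K^4$ collisions. Finally, a packet joins at most $\lfloor H(K)+\theta\rfloor$ of the first $K$ runs, and each has at most $r_K$ windows. ∎

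We can now match Theorem 2 over its whole range, up to the additive constants in its numerator and denominator.

**Theorem 3.** *Let $R_0\le R\le M^\varepsilon$, with $m$ and $\ell$ as in Section 2.4. In both the windowed and the general case, there is an algorithm, depending on $M$ and $R$, with the following property. For every batch size $n$ with $\lg^2M\le n\le M$, w.h.p. the makespan is at most $Rn$ and every packet has at most*
$$\frac{m+O(1)}{\ell-14}\,\lg M$$
*timeouts.*

*Proof.* Use SSTB or its windowed variant, with $h$ from (4) and every $g_k$ equal to $\gamma=\lfloor\ell-h\rfloor-12$. Then
$$\tfrac12\lg R\le\gamma\le2\lg R\le U\le\sqrt n .$$
Apply Lemma 6 with $k_0=\lceil\lg(pn)+h\rceil+6$. The makespan is less than $2^{K+2}\le pn\,2^{\ell-3}\le Rn$. In particular, $K\le U+\lg R$, so $r_K\le m+O(1)$ and $H(K)+1\le U/\gamma+3$.

Now $\gamma/U\le2^{1-\lambda}$, and
$$\gamma\ge\ell-14-(\lg R)/\lambda\ge(\ell-14)(1-2/\lambda).$$
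Therefore $H(K)+1\le(1+O(1/\lambda))\,U/(\ell-14)$. Multiplying by $r_K$ and using $m\le2\lambda$ gives the result. ∎

## 4 Applying Our Bounds

### 4.1 The Optimal Tradeoff

In this subsection, no upper limit on the batch size is given to the algorithm. The assumption on $g$ in Theorem 1 implies
$$g(n)\le g(2)+a\lceil\lg\lg n\rceil.\tag{7}$$

*Proof of Theorem 1(a).* If $g$ is bounded, the claim follows from $\mathcal W_A\ge n$. So assume $g(n)\to\infty$.

Take a large $M$, write $g=g(M)$, and let $\Delta\geq 0$ be a constant to be chosen. Set $R=2^{g-\Delta}$ in the windowed case, and $R=2^{g-\Delta}/g$ in the general case. For large $M$, we have $R_0\le R\le M^\varepsilon$ and $\ell\le g-\Delta$.

By (7), for large $M$ we also have $\lg R\le g\le(a+1)\lg U$ and $\lambda\ge\frac12\lg U$. Hence $h\le2a+3$. It follows that $m-17\ge(1-a_1/g)\lg U$, where $a_1$ depends only on $a$.

The bound in Theorem 2(ii) is then at least
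$$\frac{(1-a_1/g)\,U\lg U}{g-\Delta+17}\ \ge\ \Big(1-\frac{a_1}g\Big)\Big(1+\frac{\Delta-17}g\Big)\beta(M).$$
With $\Delta=a_1+|b|+18$, this exceeds $(1+b/g)\beta(M)$ for large $M$. So (ii) contradicts the hypothesis on $A$, and (i) holds for every large $M$.

The batch sizes $n$ supplied by (i) tend to infinity with $M$. For large $M$ they satisfy $2\le g(n)\le g(M)$. Both $2^x$ and $2^x/x$ are increasing for $x\ge2$, so $\mathcal W_A>Rn$ gives the stated bounds. ∎

*Proof of Theorem 1(b).* Use SSTB or its windowed variant with $h=1$ and $g_k=g(2^k)+\kappa$, where the constant $\kappa\ge a$ is chosen below. Fix a large $n$, and write $U=\lg n$, $g=g(n)$, and $\bar g=g+\kappa$.

**Makespan and collisions.** For $U/2\le k\le2U$, we have $|g(2^k)-g|\le a$, and so $g\le g_k\le\bar g+a$. Let $\gamma=\lceil\bar g+a\rceil$. Take $k_0=\lceil\lg(n/g)\rceil+7$ for SSTB, and $k_0=\lceil\lg n\rceil+7$ for the windowed variant.

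By (7), both $k_0$ and $K=k_0+\gamma$ are $U\pm O(\lg U)$, so Lemma 6 applies. For SSTB, it gives makespan $O(n2^g/g)$ and $O(n/g)$ collisions. For the windowed variant, it gives makespan $O(n2^g)$.

**Timeouts.** Below, the constants $a_2,a_3,a_4$ depend only on $a$ and $d$, and not on $\kappa$.

If $k\ge U$, then $g_k\ge\bar g$. If $U2^{-j}\le k<U2^{1-j}$ for some $j\ge1$, then $\bar g-g_k\le aj$. In that case $\bar g\le(1+aj)g_k$, because $g_k\ge1$, and so
$$\frac1{g_k}-\frac1{\bar g}\le\frac{aj}{g_k\,\bar g}\le\frac{aj(1+aj)}{\bar g^{\,2}}.$$
There are at most $U2^{1-j}$ such values of $k$. Summing over $j$ gives $H(K)\le K/\bar g+a_2U/\bar g^{\,2}$.

For large $n$, we have $\bar g\le(a+1)\lg U$, $K\le U+O(\lg U)$, and $r_K\le\lg U+d+2$. Thus
$$H(K)+1\le\frac U{\bar g}\Big(1+\frac{a_2+1}{\bar g}\Big),\qquad r_K\le\Big(1+\frac{a_3}{\bar g}\Big)\lg U .$$
Their product is at most $(1+a_4/\bar g)\,U\lg U/\bar g$. Choose $\kappa=\max\{a,a_4\}$. Since $(1+\kappa/\bar g)/\bar g\le1/(\bar g-\kappa)=1/g$, every packet has at most $\beta(n)$ timeouts. ∎

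### 4.2 Implications for Exponential Backoff

For a constant $r>1$, windowed $r$-exponential backoff has w.h.p. makespan $\Theta(n(\log n)^{\lg r})$ [3]. Each packet therefore has at most $\log_rn+O(\log\log n)$ timeouts. Applying Theorem 1 with $g(n)=1+\lg r\cdot\lg\lg n$ gives the following.

**Corollary 1.** *Fix $r>1$, and allow $\log_rn+O(\log n/\log\log n)$ timeouts per packet. In the sense of Theorem 1, the optimal makespan is $\Theta(n(\log n)^{\lg r})$ among windowed algorithms, and*
$$\Theta\!\left(\frac{n(\log n)^{\lg r}}{\log\log n}\right)$$
*among all acknowledgement-based algorithms.*

> **Result 1.** *No sequence of windows achieves makespan $o(n\log n)$ with BEB's number of timeouts. Other acknowledgement-based algorithms can gain a $\Theta(\log\log n)$ factor, and no more.*

The gain carries over to the cost model of [1], where $\mathcal T_{\rm BEB}=\Theta(nD+n\log n)$. With $g(n)=1+\lg\lg n$, w.h.p. SSTB has at most $\lg n$ timeouts per packet and
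$$\mathcal T_{\rm SSTB}=O\!\left(\frac{nD+n\log n}{\log\log n}\right)$$
for all $D$ simultaneously. When $D=O(\log n)$, this is optimal for the budget among acknowledgement-based algorithms that are given neither $n$ nor $D$, because $\mathcal T_A\ge\mathcal W_A$.

### 4.3 Implications for Sawtooth Backoff

**Corollary 2.** *Suppose an acknowledgement-based algorithm $A$ has makespan $O(n)$ with probability at least $1/2$, for all large $n$. Then, for all large $n$, w.h.p. $\mathcal F_A=\Omega(\log n\log\log n)$.*

*Proof.* Apply Theorem 2 with a sufficiently large constant $R$. Alternative (i) fails for all large $M$. In (ii), we have $m=\lg\lg M-O(1)$ and $\ell=O(1)$. ∎

> **Result 2.** *Among acknowledgement-based algorithms with linear makespan, TSTB has the fewest timeouts, up to a constant factor.*

## 5 Discussion

**Can Theorem 1(a) hold for all large $n$?** No, unless $g$ is bounded. In the windowed variant of SSTB, let all packets additionally join every run whose index $k$ is a power of two. The makespan analysis is unchanged, and each packet has $O((\log\log n)^2)$ extra timeouts, which is within the slack allowed in Theorem 1(a). By Lemma 5, the batches of size $n=2^{k-6}$ now finish in $O(n)$ slots w.h.p.

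**What if stations listen to the channel?** Pausing the backoff counter during a transmission is already accounted for, since we count contention-window slots. Using what is heard to estimate $n$ is outside our model, and it changes the answer. With such feedback, constant expected throughput is possible with $O(\log\log^*n)$ expected channel accesses per packet [4].

**Do these bounds predict performance in a small network?** We make no such claim. Our constants are large, and the simulations of IEEE 802.11g in [1] have at most 150 stations. Our bounds show that the asymptotic excess of timeouts in the newer windowed algorithms is forced by their better makespan.

## 6 Related Work

**Batched arrivals.** Anderton, Chakraborty, and Young [1] measure ACK timeouts experimentally, bound the collision slots of four algorithms, and ask for the best tradeoff between collisions and contention-window slots. Our tradeoff counts collisions as they are experienced by each packet. We do not prove a lower bound on collision slots.

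The closest lower bounds are those of Bender et al. [3]. They analyze specific window sequences, including $r$-exponential backoff, and prove that LLB has optimal makespan among monotone windowed algorithms. The observation that stragglers need about $\lg\lg n$ windows is central to their work; see also [15]. For windowed algorithms alone, Corollary 2 is a natural consequence of that observation. Our additions are the treatment of arbitrary schedules, the constant-factor determination of the makespan for each budget, and the separation between windowed and general algorithms.

**Energy.** A packet's timeouts number one fewer than its transmissions, which are a standard measure of energy. For non-adaptive algorithms on a batch of unknown size, De Marco, Kowalski, and Stachowiak [8, Table 1] list only the trivial lower bound of $\Omega(n)$ transmissions in total, and we know of no stronger earlier bound for this class. For linear makespan, Corollary 2 raises it to the tight bound $\Omega(n\log n\log\log n)$.

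The same authors, and Cai et al. [7] for memoryless algorithms, add up required transmissions over time scales to prove latency lower bounds. Their arguments use an adversary that keeps injecting packets, so they do not apply to a single batch.

**Costly collisions.** Biswas, Chakraborty, and Young [5] use ternary channel feedback to obtain cost $\tilde O(n\sqrt D)$ when $D$ is known and polynomially bounded in $n$. Biswas and Young [6] trade latency against collision cost for the first success under dynamic arrivals.

**Techniques.** Spending a fresh, geometrically smaller group of packets on each squaring step follows the balanced-allocation lower bound of Azar et al. [2]. Vöcking [14] proved a lower bound of that kind for nonuniform and dependent choices. Lemma 4 adapts Riesz's rising-sun argument [13]. The runs of SSTB come from [4, 9, 10], and randomly shifting a geometric sequence is a standard device in online search [11]. In SSTB, each packet draws its own shift, which reduces the load on every run.

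## 7 Concluding Remarks and Open Questions

For acknowledgement-based backoff on a batch of unknown size, BEB and TSTB lie on the same optimal curve for windowed algorithms. Staggering the packets improves that curve by a factor logarithmic in the makespan per packet, and no further asymptotic improvement is possible.

Several questions remain. Does a tuned version of SSTB outperform BEB at realistic network sizes? How does the tradeoff change if each packet may listen to a small number of slots? What replaces it when packets arrive at arbitrary times?
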